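\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Ec}{E_{\mathrm C}}
\newcommand{\Ef}{E_{\mathrm F}}
\newcommand{\Ep}{E_{\mathrm P}^{\infty}}
\newcommand{\Ch}{\widehat C}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{\textbf{Entanglement cost with limited classical communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entanglement cost is now known for two-qubit states, and nearly known for qudit isotropic states, when classical communication is free. We ask how much of that communication can be removed when no free shared randomness is available. For every entangled two-qubit state $\rho$, we prove that the optimal entanglement rate is attainable if and only if the communication rate is at least the von Neumann entropy $S(\rho)$. The proof builds on an entropy inequality of Adesso and Fang [arXiv:2612.26557]. For weakly noisy Bell-diagonal states, a hypercontractive inequality involving two different cuts determines the whole trade-off to first order in the noise: it is a straight line. For $d\times d$ isotropic states with noise parameter $p$, the entanglement cost at communication rate $R$ is $(1-p)\log d+\max\{h_2(p)-R,0\}$, with an error of at most $6/\sqrt d$. At $R=0$, this evaluates their regularized entanglement of purification to the same accuracy.
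\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A noisy Bell pair takes less entanglement to prepare than a perfect one. Fang determined the exact saving for two-qubit Bell-diagonal states, and found it for qudit isotropic states up to a gap that vanishes with the dimension~\cite{Fang}. The exact result has since been extended to all two-qubit and qubit--qudit states~\cite{Dong,AF}, so there the entanglement rate cannot be improved. The protocol attaining it, however, also spends $S(\rho)$ classical bits per copy to tell the two parties which pure state to prepare. For pure targets, $O(\sqrt n)$ bits suffice for $n$ copies, and this order is optimal~\cite{LP,HW,HL}. Much less is known for mixed targets. With sublinear communication and no free shared randomness, the cost is the regularized entanglement of purification $\Ep$~\cite{THLD}. It is known for special supports~\cite{CW05}, but its regularization cannot be dropped, even for two qubits~\cite{ChenWinter,KG,BKN}.

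We show that none of the $S(\rho)$ bits can be saved, if shared random bits are counted as communication. For every entangled two-qubit state, any smaller communication rate strictly raises the entanglement cost (Theorem~\ref{thm:exact}). We also strengthen the entangled-fraction bound of Ref.~\cite{Fang} by an explicit term that charges for missing communication (Theorem~\ref{thm:lower}). The reason is that a short transcript leaves the pairs in mixed states. Starting from an inequality of Adesso and Fang~\cite{AF}, we prove that measuring out a mixed entangled pair can always remove strictly more entanglement than its entanglement of formation.

We then determine the whole trade-off in two limits. For Bell-diagonal states with weak noise, a fraction $\theta$ of the communication buys a fraction $\theta$ of the saving, to first order in the noise (Theorem~\ref{thm:weak}). For qudit isotropic states, we find the cost at every noise level and communication rate to within $6/\sqrt d$ (Theorem~\ref{thm:qudit}). Both proofs follow Ref.~\cite{Fang} in differentiating a Schatten-norm inequality that tensorizes. Our inequalities take their two norms across different cuts of a purification, which brings the entropy of the prepared state into the bound.

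These results also improve the known estimates of $\Ep$. For an isotropic state with noise parameter $p$, the lower bounds of Ref.~\cite{THLD} are at most $(1-p)\log d$. We show that the true value exceeds this by $h_2(p)-o(1)$ as $d\to\infty$. In fixed dimension, the saving without communication is $O(p^{3/2})$, whereas with communication it is of order $p$.

\section{Preliminaries}

\paragraph{Notation.}
Hilbert spaces have finite dimension. The entropy $S$, binary entropy $h_2$ and relative entropy $D$ are in bits, $\log=\log_2$, and $[x]_+:=\max\{x,0\}$. Schatten norms $\|\cdot\|_q$ are unnormalized. For a pure state $\psi$, $\Ent(\psi)$ is the entropy of everything Alice holds. We identify bipartite vectors with their coefficient matrices, so $\Ent(M)=S(MM^\dagger)$ when $\|M\|_2=1$.

\paragraph{Isotropic and two-qubit states.}
Let $\ket\Phi:=d^{-1/2}\sum_j\ket{jj}$, with projector $\Phi$, and put
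\[
\rho_{p,d}:=(1-p)\Phi+pI/d^2,\qquad \rho_p:=\rho_{p,2},\qquad 0\le p\le1 .
\]
For qubits, the Bell basis is $\ket{\Phi_k}:=(\sigma_k\otimes I)\ket\Phi$, $0\le k\le3$, with $\sigma_0=I$. As in Ref.~\cite{Fang}, $F(\rho):=2\max_\phi\bra\phi\rho\ket\phi-1$, where $\phi$ runs over maximally entangled vectors. The entanglement of formation of two qubits is $\Ef=W(C)$~\cite{Wootters}, where the concurrence $C$ is convex and
\[
W(c):=h_2\Big(\frac{1+\sqrt{1-c^2}}2\Big).
\]
This function is strictly increasing and strictly convex on $[0,1]$. We set $W(c)=0$ for $c<0$.

\paragraph{Cost at a given communication rate.}
A protocol for $n$ copies starts from $k_n$ Bell pairs. It uses local operations and any number of rounds of classical messages, and has at most $2^{m_n}$ possible transcripts. \emph{Shared random bits count as part of the transcript.} A pair $(E,R)$ is achievable for $\rho$ if there are protocols with $k_n\le nE+o(n)$ and $m_n\le nR+o(n)$ whose outputs satisfy $\|\rho_n-\rho^{\otimes n}\|_1\to0$. Let $\Ec(\rho;R)$ be the least such $E$. It is at least the usual cost $\Ec(\rho)$, and $\Ec(\rho;0)=\Ep(\rho)$~\cite{THLD}.

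Suppose $\rho=\sum_x\pi_x\omega_x$, and let $\psi_x$ purify $\omega_x$ with ancillas on either side. Then
\begin{equation}\label{eq:ach}
\Ec(\rho;R)\le\sum_x\pi_x\Ent(\psi_x)+[\chi-R]_+,\qquad \chi:=S(\rho)-\sum_x\pi_xS(\omega_x).
\end{equation}
This is the protocol of Chen and Winter~\cite{ChenWinter}, a quantum version of Wyner's~\cite{Wyner}. The covering lemma~\cite{AW} gives $2^{n\chi+o(n)}$ typical strings $x^n$ whose states $\omega_{x^n}$ average to $\rho^{\otimes n}$ up to vanishing error. The parties agree on a random string from this list, each bit of its index costing one message bit or one Bell pair. They then prepare $\psi_{x^n}$ by dilution with sublinear communication~\cite{LP}.

For converses, dilate all local operations. Given the transcript $x$, of probability $\pi_x$, the final state $\psi_x$ on $A^nA':B^nB'$ is pure and has Schmidt rank at most $2^{k_n}$. Its marginals $\omega_x$ on $A^nB^n$ average to $\rho_n$. By Fannes' inequality,
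\begin{equation}\label{eq:conv}
\Ent(\psi_x)\le k_n,\qquad \sum_x\pi_xS(\omega_x)\ge S(\rho_n)-m_n\ge n[S(\rho)-R]-o(n).
\end{equation}

\paragraph{Matrix inequalities.}
We use three known results. First, let $M=(M_{ij})$ be a $2\times2$ block matrix with $\|M\|_2=1$, and put $p_{ij}:=\|M_{ij}\|_2^2$. The two-column case of Ref.~\cite[Theorem~2]{AF} states that
\begin{equation}\label{eq:AF}
\Ent(M)\ge W\big(2|\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}}|\big)+\sum_{p_{ij}>0}p_{ij}\Ent\big(M_{ij}/\sqrt{p_{ij}}\big).
\end{equation}
Second, for $q\ge2$ the Ball--Carlen--Lieb inequality~\cite{BCL} reads
\begin{equation}\label{eq:BCL}
\Big(\tfrac12\|X+Y\|_q^q+\tfrac12\|X-Y\|_q^q\Big)^{2/q}\le\|X\|_q^2+(q-1)\|Y\|_q^2 .
\end{equation}
Its left side is at least $\frac12\|X+Y\|_q^2+\frac12\|X-Y\|_q^2$.

Third, for any matrices $X,Y$ there are real functions $f,g$ on a measure space with $\|sX+tY\|_q^q=\int|sf+tg|^q$ for all real $s,t$~\cite{Hein}. For $2<q\le3$, the function $h(t):=\|X+tY\|_q^q$ therefore obeys $|h''(t)-h''(0)|\le q(q-1)|t|^{q-2}\|Y\|_q^q$. Hence
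\begin{equation}\label{eq:taylor}
\big|h(1)-h(0)-h'(0)-\tfrac12h''(0)\big|\le\|Y\|_q^q .
\end{equation}

\section{Communication cost for qubit states}

We first bound $\Ec(\rho;R)$ for arbitrary two-qubit states. We then find the exact communication rate needed at optimal entanglement, and the full trade-off for weak noise.

\subsection{A lower bound at every communication rate}

Let $g(t):=h_2(t)+t\log3$, a concave increasing bijection from $[0,3/4]$ to $[0,2]$.

\begin{theorem}[Entangled-fraction bound with limited communication]\label{thm:lower}
For every two-qubit state $\rho$ and $R\ge0$,
\[
\Ec(\rho;R)\ge W\Big(F(\rho)+\tfrac23\,g^{-1}\big([S(\rho)-R]_+\big)\Big).
\]
\end{theorem}

For $R\ge S(\rho)$ this is Ref.~\cite[Theorem~1]{Fang}. The proof measures the output pairs one at a time and records the entanglement lost at each step. For a two-qubit state $\omega$, define
\[
\Lambda(\omega):=\inf_\psi\big[\Ent(\psi)-\Ef(\psi_{A'B'})\big],
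\]
where $\psi$ runs over purifications of $\omega$ on $AA':BB'$ with ancillas of any size. Every pure-state decomposition of $\psi_{A'B'}$ comes from a rank-one measurement on $AB$. Some such measurement therefore lowers the average entanglement by at least $\Lambda(\omega)$.

\begin{lemma}[Single-letter converse]\label{lem:single}
If $(E,R)$ is achievable for a two-qubit state $\rho$, there is a probability measure $\mu$ on two-qubit states with
\[
\int\omega\,d\mu=\rho,\qquad\int\Lambda(\omega)\,d\mu\le E,\qquad\int S(\omega)\,d\mu\ge S(\rho)-R .
\]
\end{lemma}

\begin{proof}
We first check that $\Lambda$ is continuous. A rank-one measurement with outcome $Y$ lowers the entanglement by $S(A|A')+I(A';Y)$. By Carath\'eodory's theorem, an optimal one needs only a bounded number of outcomes. The Alicki--Fannes inequality~\cite{Alicki} thus makes $\Ent(\psi)-\Ef(\psi_{A'B'})$ continuous in $\psi$, uniformly in the ancilla dimensions. Nearby states have nearby purifications by Uhlmann's theorem, which gives the claim.

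Now take $\psi_x$ from Eq.~\eqref{eq:conv}. Measure pair $1$ optimally, regarding all other systems as ancillas. Do the same to pair $2$ in the resulting pure state, and so on. Let $\omega^{(i)}$ be the random state of pair $i$ given $x$ and the earlier outcomes. Its mean is the $i$th marginal of $\rho_n$, and
\[
\sum_i\EE\,\Lambda(\omega^{(i)})\le k_n,\qquad \sum_x\pi_xS(\omega_x)\le\sum_i\EE\,S(\omega^{(i)}).
\]
The first inequality holds because the losses telescope. The second follows from the chain rule, since measuring pair $i$ cannot decrease the entropy of the later pairs conditioned on it. Let $\mu_n$ be the law of $\omega^{(i)}$ for uniformly random $i$. By Eq.~\eqref{eq:conv}, any weak limit point of $(\mu_n)$ has the stated properties.
\end{proof}

To estimate $\Lambda$, define for two-qubit operators $\omega\ge0$
\[
\Ch(\omega):=\max\,2\big|\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}}\big|,\qquad p_{ij}:=\bra{a_ib_j}\omega\ket{a_ib_j},
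\]
where the maximum is over orthonormal bases $(a_i)$ and $(b_j)$. A \emph{filter} is an operator $G_A\otimes G_B$ with $\det G_A=\det G_B=1$.

\begin{lemma}[Loss from a product measurement]\label{lem:chat}
Every two-qubit state satisfies
\[
\Lambda(\omega)\ge W(\Ch(\omega)),\qquad 1\ge\Ch(\omega)\ge F(\omega)+\tfrac23(1-\|\omega\|_\infty).
\]
Moreover, $\Ch(G\omega G^\dagger)=\Ch(\omega)$ for every filter $G$.
\end{lemma}

\begin{proof}
The four blocks of a purification in a product basis form a decomposition of $\psi_{A'B'}$. So Eq.~\eqref{eq:AF} gives the first bound, and $\Ch\le1$ follows from $\sum p_{ij}=1$.

For the lower bound on $\Ch$, apply local unitaries so that $F(\omega)=2\omega_{00}-1$, where $\omega_{kl}:=\bra{\Phi_k}\omega\ket{\Phi_l}$. For $k=1,2,3$, put $t_k:=\omega_{kk}-|\omega_{0k}|^2/\omega_{00}\in[0,\omega_{kk}]$. Let $(a_i)$ be the eigenbasis of $\sigma_k$ and $(b_j)$ its complex conjugate. Then $\ket{a_0b_0}$ and $\ket{a_1b_1}$ equal $(\ket{\Phi_0}\pm\ket{\Phi_k})/\sqrt2$, so
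\[
4p_{00}p_{11}\ge(\omega_{00}+\omega_{kk})^2-4|\omega_{0k}|^2=(\omega_{00}-\omega_{kk})^2+4\omega_{00}t_k\ge(\omega_{00}-\omega_{kk}+2t_k)^2 .
\]
Also $2\sqrt{p_{01}p_{10}}\le1-\omega_{00}-\omega_{kk}$. Hence $\Ch(\omega)\ge F(\omega)+2t_k$. Average over $k$ and use
\[
t_1+t_2+t_3=1-\bra{\Phi}\omega^2\ket{\Phi}/\omega_{00}\ge1-\|\omega\|_\infty .
\]

For invariance, fix $(a_i)$ and put $B_i:=\bra{a_i}\omega\ket{a_i}$, an operator on Bob's qubit. Lagrange's identity gives
\[
\big(\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}}\big)^2=\tr B_0\tr B_1-\Big(\sum_j\sqrt{p_{0j}p_{1j}}\Big)^2 .
\]
The minimum of the last square over $(b_j)$ is the squared fidelity~\cite{FC}, which for a qubit is $\tr B_0B_1+2\sqrt{\det B_0\det B_1}$. The maximum of the left side is therefore $\det(B_0+B_1)-(\sqrt{\det B_0}+\sqrt{\det B_1})^2$. This is unchanged by $G_B$. Exchanging the parties handles $G_A$.
\end{proof}

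\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\mu$ from Lemma~\ref{lem:single} and set $t:=\int(1-\|\omega\|_\infty)\,d\mu$. Since $S(\omega)\le g(1-\|\omega\|_\infty)$ and $g$ is concave, we have $g(t)\ge S(\rho)-R$. Lemma~\ref{lem:chat} and convexity of $W$ and $F$ give $E\ge W(F(\rho)+2t/3)$.
\end{proof}

\subsection{Exact communication at the optimal entanglement rate}

The strong superadditivity theorem of Dong et al.~\cite[Theorem~1]{Dong} says that $\Lambda\ge\Ef$ on two-qubit states. Among entangled states, equality can hold only for pure ones.

\begin{proposition}[Strict superadditivity]\label{prop:strict}
If a two-qubit state $\omega$ is mixed and entangled, then $\Lambda(\omega)>\Ef(\omega)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:chat}, we are done whenever $\Ch(\omega)>C(\omega)$. We use two facts from Ref.~\cite{VDD}. The concurrence, extended homogeneously, is invariant under filters. Moreover, some filter makes $\omega$ either Bell-diagonal or of the form $X+c\ket{01}\bra{01}$, with $c\ge0$ and $X\ge0$ supported on the span of $\ket{00}$ and $\ket{11}$.

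An entangled Bell-diagonal state has $C=F$, so Lemma~\ref{lem:chat} settles the first case. In the second, $C=2|X_{00,11}|$ and $\Ch\ge2\sqrt{X_{00,00}X_{11,11}}$, which settles it if $X$ has rank two. There remain the filtered amplitude-damped states, for which $X$ has rank one and $c>0$. These need a stability version of Eq.~\eqref{eq:AF} and are treated in Appendix~\ref{app}.
\end{proof}

\begin{theorem}[Exact communication cost]\label{thm:exact}
For every entangled two-qubit state $\rho$,
\[
\Ec(\rho;R)=\Ec(\rho)\quad\Longleftrightarrow\quad R\ge S(\rho).
\]
In particular, for $0\le p<2/3$, preparing $\rho_p$ at the optimal entanglement rate $W(1-3p/2)$ takes exactly $g(3p/4)$ bits per copy.
\end{theorem}

\begin{proof}
Recall that $\Ec(\rho)=W(C(\rho))$~\cite{Fang,Dong}. Equation~\eqref{eq:ach} with an optimal pure-state ensemble shows that $R=S(\rho)$ suffices. Conversely, if $(W(C(\rho)),R)$ is achievable, the measure of Lemma~\ref{lem:single} satisfies
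\[
W(C(\rho))\ge\int\Lambda\,d\mu\ge\int W(C)\,d\mu\ge W\Big(\int C\,d\mu\Big)\ge W(C(\rho)).
\]
All these are equalities. Strict convexity of $W$ gives $C(\omega)=C(\rho)>0$ almost surely, and also $\Lambda(\omega)=\Ef(\omega)$ almost surely. By Proposition~\ref{prop:strict}, $\mu$ is concentrated on pure states. Hence $S(\rho)-R\le\int S\,d\mu=0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} has the right order near this endpoint. For fixed $0<p<2/3$, it shows that $\delta$ extra ebits save at most $O(\delta\log(1/\delta))$ bits. To match this, prepare $\rho_{p'}$ and let Alice depolarize with strength $s$, where $(1-s)(1-p')=1-p$. The entanglement rises by $O(s)$. Each member of the ensemble now has largest eigenvalue in $[1-s,1-s/2]$, so Eq.~\eqref{eq:ach} saves at least $h_2(s/2)$ bits for small $s$.
\end{remark}

\subsection{The full trade-off for weak noise}

A Bell-diagonal state can be made from one Bell pair with no communication, by a random Pauli operator on Alice's side. Time sharing between this protocol and the entanglement-optimal one is optimal to first order.

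\begin{theorem}[Linear trade-off]\label{thm:weak}
Let $\rho$ be a two-qubit Bell-diagonal state with largest eigenvalue $1-\varepsilon$. As $\varepsilon\to0$, uniformly in the other eigenvalues and in $0\le\theta\le1$,
\[
\Ec\big(\rho;\theta S(\rho)\big)=(1-\theta)+\theta\Ef(\rho)+o(\varepsilon)=1-\frac{2\theta\varepsilon}{\ln2}+o(\varepsilon).
\]
\end{theorem}

For a vector $\Theta$ on $A^nA'B^nB'$, let $M(\Theta)$ be its coefficient matrix across $A^nA':B^nB'$, and let $N(\Theta)$ be its coefficient matrix across $A^nB^n:A'B'$. The first matrix carries the entanglement, and the second carries the entropy of the output. We show that comparing their norms compares these two quantities, and then prove a suitable norm comparison. The first step works in every dimension.

\begin{lemma}[Two-cut entropy bound]\label{lem:twocut}
Let $T>0$ act on $A^nB^n$, and let $2\le q,r\le\infty$. Suppose $\|M(T\Theta)\|_q\le\Gamma\|N(\Theta)\|_r$ for all $\Theta$. Then every pure state $\psi$ with marginal $\omega$ on $A^nB^n$ satisfies
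\[
\Big(\frac12-\frac1q\Big)\Ent(\psi)-\Big(\frac12-\frac1r\Big)S(\omega)\ge\tr(\omega\log T)-\log\Gamma .
\]
\end{lemma}

\begin{proof}
Write the Schmidt decompositions across the two cuts as $\ket\psi=\sum_jm_j\ket{e_j}=\sum_ks_k\ket{f_k}$. Here $m_j,s_k>0$, and $e_j$ and $f_k$ are product vectors for the cuts of $M$ and $N$, respectively. The function
\[
G(z):=\sum_{j,k}m_j^{1+(1-2/q)z}\,s_k^{1-(1-2/r)z}\,\bra{e_j}T^z\ket{f_k}
\]
is holomorphic and bounded on $0\le\Re z\le1$, with $G(0)=1$. Cauchy--Schwarz gives $|G|\le1$ on $\Re z=0$. Imaginary powers of $T$ preserve $\|N(\cdot)\|_r$, so H\"older's inequality and the hypothesis give $|G|\le\Gamma$ on $\Re z=1$. By the three-lines theorem, $|G(x)|\le\Gamma^x$ for $0\le x\le1$. Thus $\Re G'(0)\le\ln\Gamma$, which is the claim.
\end{proof}

Let $D_w:=\Phi+w(I-\Phi)$ act on a qubit pair. On coefficient matrices this is the depolarizing map. Qubit hypercontractivity~\cite{MO,King} bounds the normalized $q$-norm of its output by the $2$-norm of its input. The next result replaces that $2$-norm by a smaller norm across the other cut.

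\begin{proposition}[Hypercontractivity across two cuts]\label{prop:hyper}
Let $2<q\le3$ and $0<w<w_1<(q-1)^{-1/2}$. There is $\beta_0>0$ such that for $0<\beta\le\beta_0$ and $r:=2+2\beta$, all vectors $\Theta$ on $n$ qubit pairs and arbitrary ancillas satisfy
\[
2^{n(1/2-1/q)}\,\|M(D_w^{\otimes n}\Theta)\|_q\le\kappa^n\|N(\Theta)\|_r,\qquad\kappa:=\exp\big(w_1^{2/\beta}\big).
\]
\end{proposition}

\begin{proof}
We use induction on $n$. For $n=0$ the claim is $\|M\|_q\le\|M\|_2$. For the step, write $\Theta=\sum_k\ket{\Phi_k}\otimes\Theta_k$ and set
\[
M_k:=(2^{1/2-1/q}/\kappa)^{n-1}M(D_w^{\otimes(n-1)}\Theta_k),\qquad N_k:=N(\Theta_k).
\]
Up to a unitary, $N(\Theta)$ is the block column $N$ with blocks $N_0,\dots,N_3$. Write $c\cdot N:=\sum_kc_kN_k$, and likewise for $M$. The induction hypothesis gives
\begin{equation}\label{eq:IH}
\|c\cdot M\|_q\le\|c\cdot N\|_r\qquad\text{for all }c\in\mathbb C^4 .
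\end{equation}
We must show that
\[
Q:=2^{-1/q}\Big\|I\otimes M_0+w\sum_{k=1}^3\sigma_k\otimes M_k\Big\|_q\le\kappa\|N\|_r .
\]
For any orthonormal basis $(c^j)$ of $\mathbb C^4$ we have $N^\dagger N=\sum_j(c^j\cdot N)^\dagger(c^j\cdot N)$. Superadditivity of $\tr(\cdot)^{r/2}$ on positive matrices, followed by H\"older's inequality, yields
\begin{equation}\label{eq:pinch}
\sum_j\|c^j\cdot N\|_r^r\le\|N\|_r^r,\qquad\sum_j\|c^j\cdot N\|_r^2\le4^\beta\|N\|_r^2 .
\end{equation}
Put $\lambda:=(q-1)w^2<1$. We will fix a small $\delta>0$ and then $\beta_0$, both depending only on $q,w,w_1$.

\emph{Case 1: $\|N_0\|_r^2\le(1-\delta)\|N\|_r^2$.}
Rotating the indices $1,2,3$ of $(M_k)$ and $(N_k)$ by an element of $SO(3)$ preserves $Q$, $\|N\|_r$ and Eq.~\eqref{eq:IH}. The difference $\|M_1+iM_2\|_q-\|M_1-iM_2\|_q$ changes sign under $\operatorname{diag}(1,-1,-1)$. Since $SO(3)$ is connected, we may assume that it vanishes. (A related balancing of axes is used in Ref.~\cite{Dong}.)

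Split the matrix defining $Q$ into its diagonal blocks $X$ and off-diagonal blocks $Y$. Conjugation by $\sigma_3$ shows that $\|X+Y\|_q=\|X-Y\|_q$. Apply Eq.~\eqref{eq:BCL} to $(X,Y)$ and then to $(M_0,wM_3)$. With $M_\pm:=(M_1\pm iM_2)/\sqrt2$, and using Eqs.~\eqref{eq:IH} and~\eqref{eq:pinch}, we obtain
\[
Q^2\le\|M_0\|_q^2+\lambda\big(\|M_3\|_q^2+\|M_+\|_q^2+\|M_-\|_q^2\big)\le(1-\lambda)\|N_0\|_r^2+\lambda4^\beta\|N\|_r^2 .
\]
This is at most $\|N\|_r^2$ for small $\beta_0$.

\emph{Case 2: $\|N_0\|_r^2>(1-\delta)\|N\|_r^2$.}
Normalize $\|N_0\|_r=1$. From now on $k$ runs over $1,2,3$, and implied constants are absolute. By Eq.~\eqref{eq:pinch}, $v^2:=\sum_k\|N_k\|_r^2\le3\delta$ for small $\beta_0$. Also $\|M_k\|_q\le v$.

We first replace the Pauli matrices by independent uniform signs $\xi_k$. Consider the following functions of $t\in\mathbb R^3$:
\[
\tfrac12\Big\|I\otimes M_0+\sum_kt_k\sigma_k\otimes M_k\Big\|_q^q,\qquad\EE\Big\|M_0+\sum_kt_k\xi_kM_k\Big\|_q^q .
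\]
Both are $C^2$, since $|x|^q$ is~\cite{LS}. Both are invariant under changing the signs of two coordinates, so their second-order Taylor polynomials have no linear or mixed terms. They agree on the coordinate axes, so these polynomials coincide. Equations~\eqref{eq:taylor} and~\eqref{eq:IH} give
\begin{equation}\label{eq:signs}
Q^q\le\EE\Big\|N_0+w\sum_k\xi_kN_k\Big\|_r^q+O(v^q).
\end{equation}

Let $\varphi(Y):=\tr(|N_0|^{r-2}N_0^\dagger Y)$, so that $|\varphi(Y)|\le\|Y\|_r$ and $\varphi(N_0)=1$. Put
\[
b_k:=\varphi(N_k),\qquad N_k':=N_k-b_kN_0,\qquad u^2:=\sum_k\|N_k'\|_r^2 .
\]
Then $|b|\le v$, $u\le2v$ and $v\le|b|+u$. For $z\in\mathbb C$, the function $t\mapsto\|zN_0+tY\|_r^2-(r-1)t^2\|Y\|_r^2$ is concave by Eq.~\eqref{eq:BCL}. If $\varphi(Y)=0$, its derivative vanishes at $t=0$, so it is at most $|z|^2$. Therefore
\[
\Big\|N_0+w\sum_k\xi_kN_k\Big\|_r^2\le\Big|1+w\sum_k\xi_kb_k\Big|^2+(r-1)w^2\Big\|\sum_k\xi_kN_k'\Big\|_r^2=:1+\zeta .
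\]
Iterating Eq.~\eqref{eq:BCL} gives $\EE\|\sum_k\xi_kN_k'\|_r^2\le(r-1)u^2$. Hence $\zeta=O(v)$, $\EE\zeta\le w^2|b|^2+(r-1)^2w^2u^2$ and $\EE\zeta^2\le4w^2|b|^2+O(v^3)$. Expanding $(1+\zeta)^{q/2}$ to second order in Eq.~\eqref{eq:signs} yields
\begin{equation}\label{eq:up}
\ln Q^2\le\lambda|b|^2+(r-1)^2w^2u^2+O(v^q).
\end{equation}

Next we bound $\|N\|_r$ from below. For $c^0:=(1,\bar b)/\sqrt{1+|b|^2}$ we have $\|c^0\cdot N\|_r\ge\varphi(c^0\cdot N)=\sqrt{1+|b|^2}$. The coefficient vectors of $N_1',N_2',N_3'$ are orthogonal to $c^0$, and their Gram matrix is $I+O(v^2)$. Orthonormalizing them gives $c^1,c^2,c^3$ with $\|c^k\cdot N-N_k'\|_r=O(v^2)u$. By Eq.~\eqref{eq:pinch},
$\|N\|_r^r\ge1+|b|^2+3^{-\beta}u^{2+2\beta}-O(v^4)$. With $\nu:=3^{-\beta}/(1+\beta)$, it follows that
\begin{equation}\label{eq:low}
\ln\|N\|_r^2\ge\nu\big(|b|^2+u^{2+2\beta}\big)-O(v^4).
\end{equation}

The errors in Eqs.~\eqref{eq:up} and~\eqref{eq:low} total at most $\eta(|b|^2+u^2)$, where $\eta=O(\delta^{q/2-1})$. Fix $\delta$ so that $\lambda+\eta<1$ and $w^2+\eta<w_1^2$. Then take $\beta_0$ so small that also $\lambda+\eta\le\nu$ and $(r-1)^2w^2+\eta\le\nu w_1^2$. Subtracting gives
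\[
\ln\big(Q^2/\|N\|_r^2\big)\le\nu u^2\big(w_1^2-u^{2\beta}\big)\le w_1^{2/\beta},
\]
because the middle expression is positive only when $u^2<w_1^{2/\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Time sharing gives the upper bound, and $\Ef(\rho)=W(1-2\varepsilon)=1-2\varepsilon/\ln2+O(\varepsilon^2)$.

For the lower bound, assume the dominant Bell state is $\Phi$. Fix $q,w,w_1$, put $L:=\ln(1/\varepsilon)$, and define $\beta$ by $w_1^{2/\beta}=\varepsilon/L$. Then $\beta\to0$ and $\frac12-\frac1r=(1+o(1))\ln(1/w_1)/L$. Apply Proposition~\ref{prop:hyper} and Lemma~\ref{lem:twocut}, with $T=D_w^{\otimes n}$, to each $\psi_x$ in Eq.~\eqref{eq:conv}. Since $\ln T=\ln w\sum_i(I-\Phi_{A_iB_i})$, averaging over $x$ and letting $n\to\infty$ gives
\[
\Big(\frac12-\frac1q\Big)(1-E)\ln2\le\varepsilon\ln\frac1w-\Big(\frac12-\frac1r\Big)(1-\theta)S(\rho)\ln2+\frac\varepsilon L
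\]
for $E=\Ec(\rho;\theta S(\rho))$. As $S(\rho)\ln2\ge\varepsilon L$, the right side is at most $\varepsilon[\theta\ln(1/w)+\ln(w_1/w)+o(1)]$, with the stated uniformity. Let $\varepsilon\to0$, then $w\uparrow(q-1)^{-1/2}$, and finally $q\downarrow2$. The coefficient of $\theta\varepsilon$ in the bound on $(1-E)\ln2$ becomes $q\ln(q-1)/(q-2)$, which tends to $2$.
\end{proof}

\section{Communication cost for qudit states}

In higher dimensions we bound the sum of the two rates. For isotropic states, this bound and the cubic-norm bound of Ref.~\cite{Fang} together determine the trade-off as $d\to\infty$.

\subsection{A lower bound on the sum of the rates}

Let $\mathsf S$ exchange Alice's systems in two copies of $AB$. For a state $\tau$ on $AB$, define
\[
\Omega_\tau:=(\sqrt\tau\otimes\sqrt\tau)\,\mathsf S\,(\sqrt\tau\otimes\sqrt\tau),\qquad Z(\tau):=\|\Omega_\tau\|_1 .
\]

\begin{theorem}[Two-copy bound]\label{thm:sum}
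For every bipartite state $\rho$, every full-rank state $\tau$ on the same space, and $R\ge0$,
\[
\Ec(\rho;R)+R\ge-\log Z(\tau)-2D(\rho\|\tau).
\]
\end{theorem}

Permutations of copies were used in Ref.~\cite{AFLR} to bound R\'enyi entropies of purifications. Lemma~\ref{lem:twocut} lets us apply such an estimate at a state $\tau\ne\rho$, which is necessary for tightness at large $d$.

\begin{proof}
Put $T:=\sqrt\tau^{\otimes n}$, and let $\mathsf S'$ exchange two copies of $A'$. Expressing the purity of $A^nA'$ through swaps gives
\[
\|M(T\Theta)\|_4^4=\bra{\Theta}^{\otimes2}\big(\Omega_\tau^{\otimes n}\otimes\mathsf S'\big)\ket\Theta^{\otimes2}=\tr\big[\Omega_\tau^{\otimes n}N^{\otimes2}\mathsf S'(N^\dagger)^{\otimes2}\big]\le Z(\tau)^n\|N\|_\infty^4 ,
\]
where $N=N(\Theta)$. Lemma~\ref{lem:twocut} with $(q,r)=(4,\infty)$ then yields $\Ent(\psi)\ge-n\log Z(\tau)-2D(\omega\|\tau^{\otimes n})$. Apply this to $\sum_x\sqrt{\pi_x}\ket{\psi_x}\ket x\ket x$, with one copy of $x$ on each side. This vector purifies $\rho_n$ and has entanglement at most $k_n+m_n$. Finally, $D(\rho_n\|\tau^{\otimes n})=nD(\rho\|\tau)+o(n)$ because $\tau$ has full rank.
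\end{proof}

\subsection{Evaluation for isotropic states}

\begin{lemma}\label{lem:Z}
For $d\ge2$ and $0<t\le1$, we have $Z(\rho_{t,d})\le(1+2t^{3/2})/d+t^2$.
\end{lemma}

\begin{proof}
The eigenvalues of $\tau=\rho_{t,d}$ are $a:=t/d^2$ and $b:=1-(d^2-1)a\ge a$. Let $(X_j)$ be an orthonormal basis of traceless matrices, and consider the $2d^2-1$ vectors
\[
v_0:=\ket\Phi\ket\Phi,\qquad v_j^\pm:=\big(\ket\Phi\ket{X_j}\pm\ket{X_j}\ket\Phi\big)/\sqrt2 .
\]
The operator $\tau\otimes\tau$ has eigenvalue $x=b^2$ on $v_0$, eigenvalue $x=ab$ on $v_j^\pm$, and eigenvalue $y:=a^2$ on their orthogonal complement. We have $\bra{X'}\bra{Y'}\mathsf S\ket X\ket Y=\tr(X'^\dagger YY'^\dagger X)$. The compression of $\mathsf S$ to these vectors is therefore diagonal, with entries $s=1/d$, $2/d$ and $0$ on $v_0$, $v_j^+$ and $v_j^-$.

Since $\mathsf S^2=I$, the planes spanned by $v$ and $\mathsf Sv$ are mutually orthogonal and invariant under $\Omega_\tau$. On each plane $\Omega_\tau$ has trace $s(x-y)$ and determinant $-xy$. On the complement of the planes its eigenvalues are $\pm y$. Thus
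\[
Z(\tau)=d^4y+\sum_v\Big[\sqrt{s^2(x-y)^2+4xy}-2y\Big].
\]
This remains correct when $s=1$ and the plane degenerates to a line. For $s>0$ the square root is at most $sx+2y/s$, and for $s=0$ it is at most $2a^{3/2}$. Using $b^2+2(d^2-1)ab=1-(d^2-1)^2a^2$, we obtain
\[
Z(\tau)\le\frac1d+2(d^2-1)a^{3/2}+\Big(d^4-4d^2+3d+2-\frac1d\Big)a^2\le\frac{1+2t^{3/2}}d+t^2 .\qedhere
\]
\end{proof}

\subsection{The trade-off: tightness and comparison}

\begin{theorem}[Qudit isotropic states]\label{thm:qudit}
For all $d\ge2$, $0\le p\le1$ and $R\ge0$,
\begin{equation}\label{eq:qudit}
0\le(1-p)\log d+[h_2(p)-R]_+-\Ec(\rho_{p,d};R)\le\frac6{\sqrt d}.
\end{equation}
Moreover,
\begin{equation}\label{eq:nocomm}
\Ep(\rho_{p,d})\ge\log d-\log\big(1+2p^{3/2}+dp^2\big).
\end{equation}
\end{theorem}

\begin{proof}
The cases $p\in\{0,1\}$ are immediate, so assume $0<p<1$. Equation~\eqref{eq:nocomm} follows from Theorem~\ref{thm:sum} and Lemma~\ref{lem:Z} with $\tau=\rho_{p,d}$. The first inequality in Eq.~\eqref{eq:qudit} is Eq.~\eqref{eq:ach} for the mixture of $\Phi$ and $I/d^2$, whose Holevo quantity is at most $h_2(p)$.

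For the second inequality, choose $t\in(0,1)$ such that $m:=t^2+(1-t)^2/d$ satisfies $t^2=pm$. Then $(1-t)^2=(1-p)dm$ and $m\ge1/(d+1)$. By Lemma~\ref{lem:Z},
\[
Z(\rho_{t,d})-m\le\frac{t(2+2\sqrt t-t)}d\le\frac{3\sqrt m}d\le\frac{4m}{\sqrt d}.
\]
Data processing gives
\[
2D(\rho_{p,d}\|\rho_{t,d})\le2p\log\frac pt+2(1-p)\log\frac{1-p}{1-t}=-h_2(p)-(1-p)\log d-\log m .
\]
Theorem~\ref{thm:sum} now yields
\[
\Ec(\rho_{p,d};R)+R\ge(1-p)\log d+h_2(p)-\log(1+4/\sqrt d),
\]
which settles $R\le h_2(p)$.

For $R>h_2(p)$ the claim is trivial if $d=2$. For $d\ge3$, Ref.~\cite[Theorem~8 and Section~4.3]{Fang} proves $\Ec(\rho_{p,d})\ge\log d-3(1-d^{-2})p\log u_d$, where $u_d=(d-1)^{1/3}+(d-1)^{-1/3}$. This is at least
\[
(1-p)\log d-3\log\big(1+(d-1)^{-2/3}\big)\ge(1-p)\log d-6/\sqrt d .\qedhere
\]
\end{proof}

\paragraph{Earlier lower bounds.}
Ref.~\cite{THLD} bounds $\Ep$ from below by the entanglement cost, half the mutual information, and the regularized one-way classical correlation. Each is at most $(1-p)\log d$ on $\rho_{p,d}$, since this state arises by a local channel from a maximally entangled state erased with probability $p$. Equation~\eqref{eq:qudit} supplies the missing term $h_2(p)$.

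\paragraph{Remaining gap for qubits.}
Start from $(\ket{00}+\sqrt{1-p}\ket{11})/\sqrt{2-p}$, and let each party apply amplitude damping from $\ket0$ to $\ket1$ with probability $p/2$. The result has the diagonal of $\rho_p$ and coherence $\sqrt{1-p}/2$, so local dephasing turns it into $\rho_p$. With Eq.~\eqref{eq:nocomm}, this gives
\[
\frac{p^2}{8\ln2}\le1-h_2\Big(\frac1{2-p}\Big)\le1-\Ep(\rho_p)\le\log\big(1+2p^{3/2}+2p^2\big).
\]
We do not know whether the true exponent is $2$, $3/2$, or in between.

\section{Conclusion}

Without free shared randomness, preparing an entangled two-qubit state at its entanglement cost takes exactly $S(\rho)$ classical bits per copy. We have also found the full trade-off for Bell-diagonal states to first order in weak noise, and for isotropic states up to an error that vanishes with the dimension. The exact curve at fixed noise and dimension remains open.

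A channel simulator can be applied to half of a maximally entangled state. Our lower bounds for isotropic states therefore also hold for simulating depolarizing channels, in parallel or sequentially, with the same accounting of classical resources.

\appendix
\section{Strictness for amplitude-damped states}\label{app}

We complete the proof of Proposition~\ref{prop:strict}. In the remaining case, the support of the filtered state is spanned, as a space of coefficient matrices, by an invertible diagonal matrix and $\ket0\bra1$. This description is preserved under left and right multiplication by invertible upper triangular matrices. By QR decomposition of the filter, it therefore holds for $\omega$ itself up to local unitaries. Every purification of $\omega$ then has coefficient matrix
\[
M=\begin{pmatrix}\alpha U&\gamma V\\0&\beta U\end{pmatrix},\qquad\|U\|_2=\|V\|_2=1 .
\]
The numbers $\alpha,\beta,\gamma>0$ and $\tr U^\dagger V$ depend only on $\omega$, and $\alpha^2+\beta^2+\gamma^2=1$. We have $|\tr U^\dagger V|<1$ because $\omega$ is mixed. Every decomposition of $\omega$ has average concurrence $2\alpha\beta$, so $C(\omega)=2\alpha\beta$. Define
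\[
\Delta:=\Ent(M)-W(2\alpha\beta)-(1-\gamma^2)\Ent(U)-\gamma^2\Ent(V).
\]

\subsection{Stability of the triangular inequality}

The inequality $\Delta\ge0$ is a triangular case of Eq.~\eqref{eq:AF}, which goes back to Refs.~\cite{FangGAD,Tang}. We need to know when it is nearly tight.

\begin{lemma}\label{lem:stable}
Fix $\alpha,\beta,\gamma$. If $\Delta\to0$ along a sequence of pairs $(U,V)$ of arbitrary sizes, then $\|UU^\dagger-VV^\dagger\|_1\to0$ and $\|U^\dagger U-V^\dagger V\|_1\to0$.
\end{lemma}

\begin{proof}
After padding, a vanishing perturbation and a change of bases, the matrices are square and $V=\operatorname{diag}(\sqrt{v_j})$ with $v_1\ge v_2\ge\dots>0$. Put $P:=\alpha^2UU^\dagger$, $Q:=\beta^2U^\dagger U$, $P^0:=\alpha^2V^2$ and $Q^0:=\beta^2V^2$.

\emph{Step 1: an integral lower bound.}
For $s>0$, a Schur complement gives
\[
\det(s+MM^\dagger)=\det(s+P)\det(s+Q)\det(I+H_sH_s^\dagger),
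\]
where $H_s:=\gamma\sqrt s\,(s+P)^{-1/2}V(s+Q)^{-1/2}$. If $U$ is replaced by $V$, then $\Delta$ becomes zero and the squared singular values of $H_s$ become
\[
c_j(s):=\frac{\gamma^2sv_j}{(s+\alpha^2v_j)(s+\beta^2v_j)} .
\]
For positive semidefinite matrices of equal size and trace, $\tr(Y\ln Y-X\ln X)=\int_0^\infty\ln\frac{\det(s+X)}{\det(s+Y)}\,ds$. Comparing $(U,V)$ with $(V,V)$ thus gives
\begin{equation}\label{eq:int}
\Delta\ln2=\int_0^\infty\Big[\ln\det(I+H_sH_s^\dagger)-\sum_j\ln(1+c_j)\Big]ds .
\end{equation}

Let a subscript $J$ denote the principal submatrix on an index set $J$. Compress $H_s$ between the images of $\mathbb C^J$ under $(s+P)^{1/2}$ and $(s+Q)^{1/2}$. This shows that the product of its $|J|$ largest squared singular values is at least
\begin{equation}\label{eq:minor}
\frac{\prod_{j\in J}\gamma^2sv_j}{\det(s+P)_J\det(s+Q)_J}=\frac{\prod_{j\in J}c_j}{\det(I+Z^P)\det(I+Z^Q)} .
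\end{equation}
Here $Z^P:=(s+P^0)_J^{-1/2}(P-P^0)_J(s+P^0)_J^{-1/2}$, and $Z^Q$ is defined likewise.

Pair the squared singular values $y$ with the $c_j$ in decreasing order. Convexity of $\ln(1+e^x)$ gives $\ln(1+y)\ge\ln(1+c_j)+w_j\ln(y/c_j)$, where $w_j:=c_j/(1+c_j)$. Write $w_j=\int_0^1\mathbf 1[w_j>\theta]\,d\theta$, and use Eq.~\eqref{eq:minor} with $J=J(s,\theta):=\{j:w_j(s)>\theta\}$. The integrand in Eq.~\eqref{eq:int} is then at least
\[
-\int_0^1\big[\tr\ln(I+Z^P)+\tr\ln(I+Z^Q)\big]d\theta .
\]
Since $w_j$ depends only on $s/v_j$, the finite integral $\int_0^\infty w_j\,ds/(s+\alpha^2v_j)$ is independent of $j$. Hence $\iint\tr Z^P\,d\theta\,ds$ is a multiple of $\tr(P-P^0)=0$, and similarly for $Q$. With $\phi(z):=z-\ln(1+z)\ge0$, we conclude that
\begin{equation}\label{eq:burg}
\Delta\ln2\ge\int_0^1\!\!\int_0^\infty\big[\tr\phi(Z^P)+\tr\phi(Z^Q)\big]ds\,d\theta .
\end{equation}

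\emph{Step 2: diagonal blocks.}
For small $\theta$, the set $J(s,\theta)$ equals $\{j:K^{-1}<s/(\alpha\beta v_j)<K\}$, where $K=K(\theta)$ increases continuously to infinity as $\theta\downarrow0$. Fix $K_0>1$. By Eq.~\eqref{eq:burg}, along the sequence we can choose $\theta$ with $K\in[K_0,2K_0]$ and $\int\tr\phi(Z^P)\,ds\to0$. In this step, implied constants may depend on $K_0,\alpha,\beta$.

For every $\eta>0$ there is $C_\eta$ with $|z|\le\eta+C_\eta\phi(z)$ for all $z>-1$. Since $v_j=O(s)$ on $J$, we get
\[
\|(P-P^0)_J\|_1\le O(s)\big(\eta|J|+C_\eta\tr\phi(Z^P)\big).
\]
Also $\int|J|\,ds=O(\sum_jv_j)=O(1)$. As $\eta$ is arbitrary, $\int\|(P-P^0)_J\|_1\,ds/s\to0$.

Choose $\ln s$ uniformly in $[0,2\ln K)$. The sets $J(sK^{-2k},\theta)$, $k\in\mathbb Z$, almost surely partition the indices into consecutive blocks. If $\mathcal P$ denotes pinching onto these blocks, we have shown that $\EE\|\mathcal P(UU^\dagger)-V^2\|_1\to0$.

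\emph{Step 3: off-diagonal blocks.}
Let $U_k$ and $V_k$ consist of the rows in block $k$. Polar decomposition and the Powers--St{\o}rmer inequality give $U_k'$ with $U_k'U_k'^\dagger=V_kV_k^\dagger$ and $\|U_k-U_k'\|_2^2\le\|U_kU_k^\dagger-V_kV_k^\dagger\|_1$. Stacking these matrices, we have $\EE\|U-U'\|_2^2\to0$.

Let $n_k$ be the number of indices before block $k$. Form $U''$ by projecting the rows of each $U_k'$ orthogonally to the $n_k$ earlier rows of $U'$. Then $U''U''^\dagger$ is block diagonal. By Ky Fan's principle, $\|U_k'-U_k''\|_2^2$ is at most the sum of $v_j$ over the indices $j\le2n_k$ in block $k$. These are the indices for which $\lceil j/2\rceil$ lies in an earlier block. For a given $j$, this event has probability at most $\ln(v_{\lceil j/2\rceil}/v_j)/(2\ln K)$. Since $\sum_jv_{\lceil j/2\rceil}\le2$, Jensen's inequality gives
\[
\EE\|U'-U''\|_2^2\le\frac1{2\ln K}\sum_jv_j\ln\frac{v_{\lceil j/2\rceil}}{v_j}\le\frac{\ln2}{2\ln K_0}.
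\]
Now $\|UU^\dagger-\mathcal P(UU^\dagger)\|_1\le4\|U-U''\|_2$. Thus $\limsup\|UU^\dagger-V^2\|_1\le4/\sqrt{\ln K_0}$, and $K_0$ is arbitrary. The same argument with $Q$ and $U^\dagger$ proves the second limit.
\end{proof}

\subsection{Completion of the proof of Proposition~\ref{prop:strict}}

Suppose that $\Ent(\psi)-\Ef(\psi_{A'B'})\to W(2\alpha\beta)$ along a sequence of purifications of $\omega$. The state $\psi_{A'B'}$ is the mixture of $U$ and $V$ with weights $1-\gamma^2$ and $\gamma^2$. Since $\Delta\ge0$, it follows that $\Delta\to0$ and that this decomposition attains $\Ef(\psi_{A'B'})$ up to $o(1)$.

By Lemma~\ref{lem:stable}, both $UU^\dagger$ and $VV^\dagger$ are within $o(1)$ of $\psi_{A'}$ in trace norm. The Holevo quantity of this binary ensemble therefore tends to zero~\cite{Alicki}, and so $S(\psi_{A'})-\Ef(\psi_{A'B'})\to0$. Consequently \emph{every} pure-state decomposition of $\psi_{A'B'}$ has vanishing Holevo quantity on $A'$.

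Apply this to the decomposition into the two unnormalized vectors $X_\pm:=(\sqrt{1-\gamma^2}\,U\pm z\gamma V)/\sqrt2$, for $z=1$ and $z=i$. Pinsker's inequality gives $\|X_\pm X_\pm^\dagger-\|X_\pm\|_2^2\,\psi_{A'}\|_1\to0$. By polarization,
\[
\big\|VU^\dagger-(\tr U^\dagger V)\,\psi_{A'}\big\|_1\to0,\qquad\text{so}\qquad\|VU^\dagger\|_1\to|\tr U^\dagger V|<1 .
\]
But $\|VU^\dagger\|_1$ is the fidelity between $U^\dagger U$ and $V^\dagger V$, which tends to $1$ by Lemma~\ref{lem:stable}. This contradiction proves $\Lambda(\omega)>W(2\alpha\beta)=\Ef(\omega)$.\qed

\end{document}
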